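\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I_d}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Lipschitz F\"ollmer maps]{Lipschitz F\"ollmer Maps under Integral and Boundary Curvature Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

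\begin{abstract}
The F\"ollmer flow carries the standard Gaussian measure onto a target $e^{-U}\dd x$. The usual bounds on the Lipschitz constant of its flow map depend on the worst value of $\nabla^2U$. We show that, given an upper bound on $\Delta U$, the distribution function of the least eigenvalue of $\nabla^2U$ is enough. Dimension-free bounds then hold when the defect of convexity is small in $L^d(\R^d)$, or is confined to an arbitrary set with the volume of a ball of radius $c\sqrt d$. For targets on a strongly convex body, we replace the radius of the support by an effective radius, which can be smaller by a factor of order $\sqrt d$. For exceptional sets and for balls, bounds that were exponential in $d$ become constants. These constants, and the thresholds for their validity, are sharp as $d\to\infty$.
\end{abstract}

\keywords{Lipschitz transport maps, F\"ollmer flow, integral curvature, symmetrization, functional inequalities.}

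\maketitle

\section{Introduction}

Logarithmic Sobolev and isoperimetric inequalities with dimension-free constants control concentration of measure and the speed of many sampling algorithms. If $\nu$ is the image of the standard Gaussian measure $\gamma_d$ under a Lipschitz map, it inherits all these inequalities at once. It is therefore useful to know which measures arise in this way, and with what Lipschitz constant.

The model result is Caffarelli's theorem \cite{Caf}: if $\nu=e^{-U}\dd x$ and $\nabla^2U\succeq\kappa\I$ with $\kappa>0$, the optimal transport map from $\gamma_d$ to $\nu$ is $\kappa^{-1/2}$-Lipschitz. Dai, Gao, Huang, Jiao, Kang and Liu \cite[Theorems 2.4--2.6]{DGH} consider the time-one map $X_1$ of the F\"ollmer flow instead. They assume that $\kappa\I\preceq\nabla^2U\preceq\beta\I$ on a convex support of diameter $\sqrt2D$, and prove
\begin{equation}\label{eq:old}
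\Lip(X_1)\le
\begin{cases}
\kappa^{-1/2}, & \kappa D^2\ge1,\\
D\,e^{(1-\kappa D^2)/2}, & \kappa D^2<1.
\end{cases}
\end{equation}
For $\nu=N(0,\sigma^2\I)*\rho$, with $\rho$ supported in a ball of radius $D$, they obtain $\sigma e^{D^2/(2\sigma^2)}$.

The dimension does not appear in these bounds. However, a measure whose coordinates have variance of order one has $D\gtrsim\sqrt d$. Then \eqref{eq:old} is at least of order $\sqrt d$ when $\kappa=0$, and is exponential in $d$ when $\kappa<0$.

In this work we use the upper bound $\beta$, which plays no part in \eqref{eq:old}. It prevents $\nu$, and the conditional laws met along the flow, from concentrating on sets of small volume. This has two consequences.

First, convexity is not needed everywhere. Theorem \ref{thm:profile} bounds $\Lip(X_1)$ through the increasing rearrangement of the least eigenvalue $\kappa_U$ of $\nabla^2U$. For example, on $\R^d$ with $d\ge2$, and for $\kappa>0$,
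\[
\Delta U\le\beta d\quad\text{and}\quad\|(\kappa-\kappa_U)_+\|_{L^d(\R^d)}\le\frac{\kappa}{4\sqrt\beta}
\qquad\Longrightarrow\qquad \Lip(X_1)\le\frac2{\sqrt\kappa}.
\]

Second, a measure on a small convex body must stay near the boundary, whose curvature then acts as extra convexity. Theorem \ref{thm:body} contains \eqref{eq:old} for bounded supports. On a ball of radius $R$ it allows $D$ to be replaced by $(\kappa-\beta+(d-2)/R^2)^{-1/2}$ whenever the bracket is positive. Proposition \ref{prop:sharp} shows that both theorems are asymptotically sharp.

\subsection{Related work}
Up to a change of time, the F\"ollmer flow is the reverse heat flow of Kim and Milman \cite{KM}. Bounds of the form \eqref{eq:old} for that flow are due to Mikulincer and Shenfeld \cite{MS}. We use the same reduction to covariance estimates as \cite{MS,DGH}.

Later work treats Lipschitz perturbations of strongly log-concave measures \cite{FMS,BP}, H\"older perturbations \cite{Ste}, and asymptotically log-concave measures \cite{CCE}. For optimal transport maps, compactly supported and Lipschitz perturbations are treated in \cite{CFJ} and \cite{Gw2}. The closest result to Corollary \ref{cor:set} is that of Brigati and Pedrotti \cite[Theorem 1.4 and Lemma 2.4]{BP}. If $\kappa_U\ge\kappa_0$ everywhere, with $\kappa_0\le0$, and $\kappa_U\ge\kappa_1>0$ outside a ball of radius $r$, they obtain the constant
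\begin{equation}\label{eq:BP}
\frac1{\sqrt{\kappa_1}}\exp\Big(\frac{\ell^2}{2\kappa_1}+\frac{2\ell}{\sqrt{\kappa_1}}\Big),\qquad \ell=2(\kappa_1-\kappa_0)r .
\end{equation}
For a convex support of diameter $2R$ on which $\kappa_U\ge\kappa$, Gw\'o\'zd\'z \cite[Theorem 1.4]{Gw1} proves that the optimal transport map has Lipschitz constant at most
\begin{equation}\label{eq:Gw}
\frac1{\sqrt{2\pi}}\int_{-R}^Re^{-\kappa z^2/2}\dd z ,
\end{equation}
and that this is optimal in terms of $\kappa$ and $R$. Neither result needs an upper bound on $\nabla^2U$. Both are exponential in $d$ when the radius is of order $\sqrt d$ and the lower curvature bound is a negative constant.

Several of our ingredients are known. Bounding a variance by the ground state energy of a Schr\"odinger operator goes back to Helffer \cite{Hel}. That an upper bound on $\Delta U$ limits the mass of sets of given volume appears in work of Nicola and Tilli \cite{NT} and of De Philippis and Shenfeld \cite{DS}; Proposition \ref{prop:FK} is a spectral counterpart. The gain from boundary curvature in high dimension originates in the concentration theorem of Gromov and Milman \cite{GM}. It was developed for isoperimetry, using Lipschitz radial maps, in \cite{MSo}, and for Poincar\'e inequalities in \cite{KoM,BJ}. A condition on $\beta-\kappa$ similar to ours occurs for quadratic spin interactions in \cite{BB}.

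The flow requires estimates that hold uniformly over all linear tilts of the target. These are supplied by Proposition \ref{prop:FK} and Lemma \ref{lem:field}, which are the main new steps.

\subsection{Notations}
We write $B_r$ for the closed centered ball of radius $r$ in $\R^d$ and $|A|$ for Lebesgue measure. The space $L^d(\R^d)$ refers to Lebesgue measure. We put $a_\pm=\max(\pm a,0)$ and $\gamma^b=N(0,b^{-1}\I)$. For a $C^2$ function $W$, the least eigenvalue of $\nabla^2W(x)$ is $\kappa_W(x)$. For $s>0$ and $\theta\in\R^d$, the \emph{tilt} $\nu_{s,\theta}$ is the probability measure proportional to $e^{\ip\theta y-s|y|^2/2}\nu(\mathrm dy)$. We also set $\nu_{0,0}=\nu$.

\section{Main results}

We first recall the flow, and then state the two settings in which we study it.

\begin{definition}[\cite{DGH}]
Let $\nu$ have a finite first moment. For $t\in[0,1)$ and $x\in\R^d$ put
\begin{equation}\label{eq:V}
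s=\frac{t^2}{1-t^2},\qquad\theta=\frac{tx}{1-t^2},\qquad
V(t,x)=\frac1{1-t^2}\Big(\int y\,\nu_{s,\theta}(\mathrm dy)-tx\Big).
\end{equation}
The F\"ollmer flow solves $\partial_tX_t(x)=V(t,X_t(x))$ with $X_0(x)=x$. We call it \emph{well posed} if this problem has a unique solution on $[0,1)$ for every $x$, and $X_t$ converges locally uniformly, as $t\uparrow1$, to a map $X_1$ with $\gamma_d\circ X_1^{-1}=\nu$.
\end{definition}

\begin{assumption}\label{as:full}
The probability measure $\nu=e^{-U}\dd x$ has a finite first moment, $U\in C^2(\R^d)$, and $\Delta U\le\beta d$ for some $\beta>0$.
\end{assumption}

\begin{assumption}\label{as:body}
The probability measure $\nu$ equals $e^{-U}\mathbf 1_K\dd x$, where:
\begin{itemize}
\item[(i)] $K$ is a convex body of circumradius $D$;
\item[(ii)] $U$ is $C^2$ in the interior of $K$, and $\kappa\I\preceq\nabla^2U\preceq\beta\I$ there, with $\kappa\in\R$ and $\beta\ge0$;
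\item[(iii)] $K$ is an intersection of closed balls of radius $R\in[D,\infty]$. The value $R=\infty$ imposes no condition.
\end{itemize}
\end{assumption}

For a smooth body, (iii) says that all principal curvatures are at least $1/R$.

\begin{definition}
Under Assumption \ref{as:full}, a \emph{curvature profile} of $\nu$ is a nondecreasing function $k:(0,\infty)\to\R$ such that $k(|x|)$ is locally integrable on $\R^d$ and
\[
|\{\kappa_U<k(r)\}|\le|B_r|\qquad\text{for every }r>0 .
\]
For $b>0$, its \emph{ground state energy} is
\[
E_k(b)=\inf\Big\{\int\big(|\nabla g|^2+k(|x|)g^2\big)\dd\gamma^b:\ g\text{ Lipschitz, compactly supported},\ \int g^2\dd\gamma^b=1\Big\}.
\]
\end{definition}

The function $E_k$ is an infimum of continuous functions, hence measurable.

\begin{theorem}[Lipschitz mapping, variable curvature]\label{thm:profile}
Let Assumption \ref{as:full} hold and let $k$ be a curvature profile of $\nu$. Suppose that $\inf_{s>0}(s+E_k(\beta+s))>0$ and that
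\[
L:=\limsup_{S\to\infty}\frac1{\sqrt S}\exp\Big(\frac12\int_0^S\frac{\mathrm ds}{s+E_k(\beta+s)}\Big)<\infty .
\]
Then the F\"ollmer flow is well posed and $\Lip(X_1)\le L$.
\end{theorem}

A constant profile $k\equiv\kappa>0$ gives $L=\kappa^{-1/2}$, the first bound in \eqref{eq:old}. In general the theorem imposes nothing on the shape or position of the region where convexity fails. It does not require $\kappa_U$ to be bounded below.

\begin{corollary}[Integral curvature]\label{cor:Ld}
Let $d\ge2$, let Assumption \ref{as:full} hold, and let $\kappa>0$. If
\[
\|(\kappa-\kappa_U)_+\|_{L^d(\R^d)}\le\frac\kappa{4\sqrt\beta},
\]
then the flow is well posed and $\Lip(X_1)\le2/\sqrt\kappa$.
\end{corollary}

\begin{corollary}[Convexity off an exceptional set]\label{cor:set}
Let Assumption \ref{as:full} hold, and let $\kappa_1>0$ and $\kappa_0<\kappa_1$. Suppose that $\kappa_U\ge\kappa_0$ everywhere, and that $\kappa_U\ge\kappa_1$ outside a set of volume at most $|B_r|$. Fix $\tau>\max(0,-\kappa_0)$ and put
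\[
\varepsilon=\frac\beta2\big(e^{2(\kappa_1-\kappa_0)/\beta}-1\big)\,\mathbb P\big(\chi_d^2\le(\beta+\tau)r^2\big),
\]
where $\chi^2_d$ is a chi-square variable with $d$ degrees of freedom. If $\varepsilon<\kappa_1$, then the flow is well posed and
\[
\Lip(X_1)^2\le\frac1{\kappa_1-\varepsilon}\cdot\frac{\tau+\kappa_1}{\tau+\kappa_0}.
\]
\end{corollary}

Take $r^2=d/\alpha$, with $\alpha,\beta,\kappa_0,\kappa_1$ fixed and $\alpha-\beta>\max(0,-\kappa_0)$. For each admissible $\tau<\alpha-\beta$, the number $\varepsilon$ is exponentially small in $d$. Hence
\begin{equation}\label{eq:limit}
\limsup_{d\to\infty}\Lip(X_1)^2\le\frac1{\kappa_1}\cdot\frac{\alpha-\beta+\kappa_1}{\alpha-\beta+\kappa_0}.
\end{equation}
In this regime \eqref{eq:BP} is exponential in $d$, and it applies only when the exceptional set lies in a ball of radius $r$.

\begin{theorem}[Lipschitz mapping, bounded support]\label{thm:body}
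Let Assumption \ref{as:body} hold, and define the effective radius $D_*\le D$ by
\[
\frac1{D_*^2}=\max\Big\{\frac1{D^2},\ \kappa+\frac DR\Big(\frac{d-2}{D^2}-\beta\Big)_+\Big\}.
\]
Then the F\"ollmer flow is well posed and
\[
\Lip(X_1)\le D_*\exp\Big(\frac{1-\kappa D_*^2}2\Big).
\]
\end{theorem}

\begin{theorem}[Gaussian mixtures]\label{thm:mix}
Let $\nu=N(0,\sigma^2\I)*\rho$, where $\sigma>0$ and $\rho$ satisfies Assumption \ref{as:body} with effective radius $D_*$. Then the F\"ollmer flow of $\nu$ is well posed and $\Lip(X_1)\le\sigma e^{D_*^2/(2\sigma^2)}$.
\end{theorem}

\begin{remark}
The circumradius is at most $\operatorname{diam}(K)/\sqrt2$ by Jung's theorem, so the choice $R=\infty$ recovers both cases of \eqref{eq:old}. For the uniform measure, with $R<\infty$ and $d\ge3$, Theorem \ref{thm:body} gives
\[
\Lip(X_1)\le\sqrt{\frac{eDR}{d-2}} .
\]
On $B_{\sqrt d}$, every potential with $\|\nabla^2U\|_{\mathrm{op}}\le\lambda<1/2$ has $D_*^{-2}\ge1-2\lambda-2/d$. Thus $\Lip(X_1)$ stays bounded as $d\to\infty$. For $\lambda>0$, the bounds \eqref{eq:old} and \eqref{eq:Gw} are exponential in $d$ on this class.
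\end{remark}

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix $\alpha>\beta\ge0$ and let $r=\sqrt{d/\alpha}$. All limits below are as $d\to\infty$.
\begin{itemize}
\item[(i)] Let $0<\kappa_1\le\beta$ and $\kappa_0<\kappa_1$. There are targets $e^{-U}\dd x$ on $\R^d$ with well-posed flows such that $\Delta U\le(\beta+o(1))d$, $\kappa_U\ge\kappa_0-o(1)$, and $\kappa_U\ge\kappa_1$ outside $B_r$, and with the following behavior. If $\alpha-\beta+\kappa_0>0$, then $\Lip(X_1)^2$ tends to the right side of \eqref{eq:limit}. Otherwise $\Lip(X_1)\to\infty$.
\item[(ii)] Let $\kappa\le\beta$ and $\kappa_*=\kappa+\alpha-\beta$. Let $\nu$ have density proportional to $e^{-(\kappa z^2+\beta|y|^2)/2}$ on $B_r$, where $(z,y)\in\R\times\R^{d-1}$. If $\kappa_*>0$, then $\Lip(X_1)$ and the bound of Theorem \ref{thm:body} with $D=R=r$ both tend to $\kappa_*^{-1/2}e^{(1-\kappa/\kappa_*)/2}$. If $\kappa_*<0$, there is $c>0$ such that, for large $d$, every map pushing $\gamma_d$ onto $\nu$ has Lipschitz constant at least $e^{cd}$.
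\end{itemize}
\end{proposition}

\section{The F\"ollmer flow and its well-posedness}

Well-posedness and the Lipschitz bounds both follow from upper bounds on the covariance of the tilts. The next lemma is a form of the argument in \cite{MS,DGH}. We include a proof because our targets need not satisfy the assumptions made there.

\begin{lemma}\label{lem:flow}
Let $\nu$ have a finite first moment. Suppose that $\Cov(\nu_{s,\theta})\preceq c(s)\I$ for all $s>0$ and $\theta\in\R^d$, where $c$ is bounded and measurable. If
\[
L:=\limsup_{S\to\infty}\frac1{\sqrt S}\exp\Big(\frac12\int_0^Sc(s)\dd s\Big)<\infty,
\]
then the flow is well posed, $\sup_{t<1}\Lip(X_t)<\infty$, and $\Lip(X_1)\le L$.
\end{lemma}

\begin{proof}
With $s$ and $\theta$ as in \eqref{eq:V}, the weight $e^{\ip\theta y-s|y|^2/2}$ is at most $e^{|x|^2/(2(1-t^2))}$. By dominated convergence, $V$ is continuous on $[0,1)\times\R^d$. Differentiation gives
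\begin{equation}\label{eq:DV}
\nabla V(t,x)=\frac t{(1-t^2)^2}\Cov(\nu_{s,\theta})-\frac t{1-t^2}\I .
\end{equation}
So $V$ is globally Lipschitz in $x$, uniformly on compact subintervals of $[0,1)$, and the flow exists and is unique on $[0,1)$. We have $\mathrm ds=2t(1-t^2)^{-2}\dd t$ and $1+s=(1-t^2)^{-1}$. Gr\"onwall's inequality therefore yields
\begin{equation}\label{eq:Lt}
\Lip(X_t)\le\frac1{\sqrt{1+s}}\exp\Big(\frac12\int_0^sc\Big).
\end{equation}
The right side is bounded in $s$.

Let $Y\sim\nu$ and $Z\sim\gamma_d$ be independent, and put $Y_t=tY+\sqrt{1-t^2}Z$. The law of $Y$ given $Y_t=x$ is $\nu_{s,\theta}$, so $V(t,x)=\E[\partial_tY_t\mid Y_t=x]$. Thus the law of $Y_t$ solves the continuity equation with velocity $V$. For a Lipschitz velocity the solution is unique and is transported by the flow \cite[Section 8.1]{AGS}. Hence $X_t(Z)$ has the law of $Y_t$, and
\[
\E\int_0^1|V(t,X_t(Z))|\dd t\le\int_0^1\E|\partial_tY_t|\dd t\le\E|Y|+\E|Z|<\infty .
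\]
So $X_t(x)$ converges as $t\uparrow1$ for almost every $x$. By \eqref{eq:Lt}, it converges locally uniformly on $\R^d$. The limit is $L$-Lipschitz and pushes $\gamma_d$ onto $\nu$.
\end{proof}

To bound the covariance we use Helffer's criterion \cite{Hel}, in the dual form found in \cite{CFM}.

\begin{lemma}\label{lem:Hel}
Let $W\in C^2(\R^d)$, and let $\mu\propto e^{-W}\dd x$ be a probability measure with finite second moment. Suppose that, for some $\lambda>0$,
\begin{equation}\label{eq:schr}
\int\big(|\nabla f|^2+\kappa_Wf^2\big)\dd\mu\ge\lambda\int f^2\dd\mu\qquad\text{for all }f\in C_c^\infty(\R^d).
\end{equation}
Then $\Cov(\mu)\preceq\lambda^{-1}\I$. Moreover, \eqref{eq:schr} holds if some $C^1$ vector field $\eta$ satisfies
\begin{equation}\label{eq:eta}
\kappa_W+\dv\eta-\ip\eta{\nabla W}-|\eta|^2\ge\lambda\qquad\text{on }\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L=\Delta-\ip{\nabla W}\nabla$ and $u\in C_c^\infty$. Bochner's identity, and \eqref{eq:schr} applied to each $\partial_iu$, give
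\[
\int(\mathcal Lu)^2\dd\mu=\int\Big(\sum_i|\nabla\partial_iu|^2+\ip{\nabla^2W\nabla u}{\nabla u}\Big)\dd\mu\ge\lambda\int|\nabla u|^2\dd\mu .
\]
Let $\ell$ be affine with $|\nabla\ell|=1$ and $\int\ell\dd\mu=0$. Then
\[
\Big|\int\ell\,\mathcal Lu\dd\mu\Big|=\Big|\int\ip{\nabla\ell}{\nabla u}\dd\mu\Big|\le\lambda^{-1/2}\|\mathcal Lu\|_{L^2(\mu)} .
\]
The functions $\mathcal Lu$ are dense among the centered functions in $L^2(\mu)$. Indeed, a function $g\in L^2(\mu)$ orthogonal to all of them lies in $H^1_{\mathrm{loc}}$ by elliptic regularity. Testing $\mathcal Lg=0$ against $\zeta^2g$ gives $\int\zeta^2|\nabla g|^2\dd\mu\le4\int g^2|\nabla\zeta|^2\dd\mu$ for every cutoff $\zeta$, so $g$ is constant. It follows that $\int\ell^2\dd\mu\le1/\lambda$.

For the last assertion, expand $\int|\nabla f+f\eta|^2\dd\mu\ge0$ and integrate the cross term by parts.
\end{proof}

Appendix \ref{app:A} verifies \eqref{eq:schr} by symmetrization, and Appendix \ref{app:B} verifies \eqref{eq:eta} with an explicit vector field.

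\section{Applications}

The bounds of Section 2 transfer the Gaussian inequalities to the new classes of targets.

\begin{theorem}[Functional and concentration inequalities]
Let $\nu$ be covered by one of Theorems \ref{thm:profile}, \ref{thm:body}, \ref{thm:mix} or Corollaries \ref{cor:Ld}, \ref{cor:set}. Let $L$ be the corresponding bound on $\Lip(X_1)$.
\begin{itemize}
\item[(i)] For $f\in C_c^\infty(\R^d)$, we have $\operatorname{Ent}_\nu(f^2)\le2L^2\int|\nabla f|^2\dd\nu$.
\item[(ii)] For Borel $A$ and $t\ge0$, we have $\nu(A+B_t)\ge\Phi(\Phi^{-1}(\nu(A))+t/L)$, where $\Phi$ is the standard normal distribution function.
\item[(iii)] The empirical measure $\nu_n$ of $n$ independent samples from $\nu$ satisfies
\[
\mathbb P\big(W_2(\nu_n,\nu)\ge\E W_2(\nu_n,\nu)+t\big)\le e^{-nt^2/(2L^2)},\qquad t\ge0 ,
\]
where $W_2$ is the quadratic Wasserstein distance.
\end{itemize}
\end{theorem}

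\begin{proof}
We use the Gaussian logarithmic Sobolev, isoperimetric and concentration inequalities \cite{BGL}. Apply the first to $f\circ X_1$. Apply the second together with the inclusion $X_1^{-1}(A)+B_{t/L}\subseteq X_1^{-1}(A+B_t)$. Apply the third to $(x_1,\dots,x_n)\mapsto W_2(\frac1n\sum_i\delta_{X_1(x_i)},\nu)$, which is $L/\sqrt n$-Lipschitz.
\end{proof}

\section{Conclusion}

An upper bound on the second derivatives of the potential lets the F\"ollmer flow tolerate a failure of convexity on sets of small volume, and lets it gain from a curved boundary. In particular, Corollary \ref{cor:set} treats convexity at infinity, a direction proposed in \cite{DGH}, with a constant that stays bounded for radii of order $\sqrt d$.

The results have limits. Theorem \ref{thm:profile} requires full support, and Theorem \ref{thm:body} gains nothing from the dimension when the boundary has flat parts. We do not know whether the optimal transport map satisfies similar bounds.

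\appendix

\section{Proof of Theorem \ref{thm:profile} and Corollaries \ref{cor:Ld} and \ref{cor:set}}\label{app:A}

\subsection{A Faber--Krahn inequality}
For a compactly supported Lipschitz function $u\ge0$, let $u^*$ be its symmetric decreasing rearrangement. We use the following classical facts \cite{Bae}.
\begin{itemize}
\item The function $u^*$ is Lipschitz and equimeasurable with $u$.
\item If $G$ is continuous and nondecreasing with $G(0)=0$, then $G(u)^*=G(u^*)$.
\item If $|A|\le|B_r|$, then $\int_Au^2\le\int_{B_r}(u^*)^2$.
\item The P\'olya--Szeg\H o inequality holds: $\int|\nabla u^*|^2\le\int|\nabla u|^2$.
\end{itemize}

The next proposition says that the Gaussian weight is the worst one under a bound on the Laplacian. Its hypothesis does not change when a linear function is added to $W$.

\begin{proposition}\label{prop:FK}
Let $k$ be a curvature profile of $e^{-U}\dd x$. Let $W\in C^2(\R^d)$ satisfy $\Delta W\le bd$, where $b>0$ and $E:=E_k(b)>-\infty$. Then, for all $f\in C_c^\infty(\R^d)$,
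\[
\int\big(|\nabla f|^2+\kappa_Uf^2\big)e^{-W}\dd x\ge E\int f^2e^{-W}\dd x .
\]
\end{proposition}

\begin{proof}
Put $u=|f|e^{-W/2}$. We view radial functions as functions of $r=|x|$, and set
\[
w=-(u^*)'\ge0,\qquad g=u^*e^{br^2/4}.
\]

\emph{Step 1: the gradient term.} Let $\phi:[0,\infty)\to[0,1]$ be Borel, and define
\[
G(z)=\int_0^z\sqrt{2\phi(a)-\phi(a)^2}\dd a,\qquad H(z)=\int_0^za\,\phi(a)\dd a\ge0 .
\]
Apply $|P|^2\ge2\ip PQ-|Q|^2$ with $P=\nabla u+\frac12u\nabla W$ and $Q=\phi(u)\nabla u$. This gives
\[
\int|\nabla f|^2e^{-W}=\int|P|^2\ge\int|\nabla G(u)|^2+\int\ip{\nabla H(u)}{\nabla W}
\ge\int|\nabla G(u)|^2-bd\int H(u).
\]
The last expression does not increase when $u$ is replaced by $u^*$. Since $-d\int H(u^*)=\int\ip x{\nabla H(u^*)}$, we obtain
\[
\int|\nabla f|^2e^{-W}\ge\int\Big[2\phi(u^*)\,w\,\big(w-\tfrac12bru^*\big)-\phi(u^*)^2w^2\Big]\dd x .
\]

We now choose $\phi$. For $z\ge0$ let $r(z)=\inf\{r\ge0:u^*(r)\le z\}$. At every $r>0$ where $w(r)$ exists and is positive, we have $r(u^*(r))=r$. So there is a Borel function $\phi$ with values in $[0,1]$ such that
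\[
\phi(u^*(r))=\Big(1-\frac{br\,u^*(r)}{2w(r)}\Big)_+
\]
at all these radii. With this choice the integrand equals $(w-\frac12bru^*)_+^2$ almost everywhere, including where $w=0$. Since $g'=-(w-\frac12bru^*)e^{br^2/4}$, this reads
\begin{equation}\label{eq:step1}
\int|\nabla f|^2e^{-W}\dd x\ge\int(g')_-^2\,e^{-br^2/2}\dd x .
\end{equation}

\emph{Step 2: the potential term.} For $\lambda\in\R$ let $r_\lambda=\sup\{r>0:k(r)<\lambda\}$, with $\sup\emptyset=0$. If $r>r_\lambda$, then $k(r)\ge\lambda$, and hence $|\{\kappa_U<\lambda\}|\le|B_r|$. Therefore
\[
\int_{\{\kappa_U<\lambda\}}u^2\le\int_{\{k(|x|)<\lambda\}}(u^*)^2\qquad\text{for every }\lambda .
\]
The measures $u^2\dd x$ and $(u^*)^2\dd x$ have the same mass. Integrating in $\lambda$ gives
\begin{equation}\label{eq:step2}
\int(\kappa_U-E)f^2e^{-W}\dd x\ge\int(k-E)g^2e^{-br^2/2}\dd x .
\end{equation}

\emph{Step 3: a monotone test function.} Choose $r_0\in[0,\infty]$ such that $k\le E$ on $(0,r_0)$ and $k\ge E$ on $(r_0,\infty)$. With $g(\infty)=0$, define
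\[
\tilde g(r)=\Big(g(r_0)+\int_r^{r_0}(g')_-\Big)_+ ,
\]
where the integral is oriented. This function is Lipschitz and compactly supported, and $|\tilde g'|\le(g')_-$. Also $\tilde g\ge g\ge0$ on $(0,r_0)$, while $0\le\tilde g\le g$ on $(r_0,\infty)$. Thus $(k-E)g^2\ge(k-E)\tilde g^2$ almost everywhere. The right sides of \eqref{eq:step1} and \eqref{eq:step2} therefore add up to at least
\[
\int\big(|\nabla\tilde g|^2+(k-E)\tilde g^2\big)e^{-br^2/2}\dd x ,
\]
which is nonnegative by the definition of $E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:profile}}
The tilt $\nu_{s,\theta}$ has potential $W=U+s|x|^2/2-\ip\theta x$. It satisfies $\Delta W\le(\beta+s)d$ and $\kappa_W=\kappa_U+s$. Proposition \ref{prop:FK} and Lemma \ref{lem:Hel} give
\[
\Cov(\nu_{s,\theta})\preceq\frac{\I}{s+E_k(\beta+s)}\qquad\text{for all }s>0,\ \theta\in\R^d .
\]
Now apply Lemma \ref{lem:flow}.\qed

\subsection{Proof of Corollary \ref{cor:Ld}}
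Put $A=\kappa/(4\sqrt\beta)$. Since $\kappa_U\le\beta$ and the $L^d$ norm in the hypothesis is finite, we have $\kappa\le\beta$. Hence $A\le\sqrt\kappa/4$. The ball $B_r$ contains a cube of side $2r/\sqrt d$. By Markov's inequality,
\[
k(r)=\kappa-\frac{A\sqrt d}{2r}
\]
is therefore a curvature profile.

Let $g$ be admissible in the definition of $E_k(b)$. Let $N$ and $M$ be the $L^2(\gamma^b)$ norms of $\nabla g$ and $|x|g$. Integration by parts against the fields $x$ and $x/|x|$ gives
\[
bM^2\le d+2MN,\qquad(d-1)\int\frac{g^2}{|x|}\dd\gamma^b\le2N+bM .
\]
The first inequality implies $bM\le2N+\sqrt{bd}$. Using $d\le2(d-1)$, we find
\[
E_k(b)\ge\kappa+\inf_{N\ge0}\Big(N^2-\frac{4AN}{\sqrt d}\Big)-A\sqrt b\ge\kappa-2A^2-A\sqrt b .
\]

Write $s=\kappa z^2$. Then $2A^2\le\kappa/8$ and $A\sqrt{\beta+s}\le\kappa(1+z)/4$. Hence
\[
s+E_k(\beta+s)\ge\kappa\,Q(z),\qquad Q(z)=z^2-\frac z4+\frac58\ge\frac{1+z^2}2 .
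\]
For $S=\kappa Z^2$ this gives
\[
\frac12\int_0^S\frac{\mathrm ds}{s+E_k(\beta+s)}\le\int_0^Z\frac{z\dd z}{Q(z)}
=\frac12\log\frac{Q(Z)}{Q(0)}+\frac18\int_0^Z\frac{\mathrm dz}{Q(z)} .
\]
The last integral is at most $\pi$. So Theorem \ref{thm:profile} applies with $L\le\sqrt{8/5}\,e^{\pi/8}\kappa^{-1/2}<2\kappa^{-1/2}$.\qed

\subsection{Proof of Corollary \ref{cor:set}}
Put $\omega=\kappa_1-\kappa_0$. The function $k=\kappa_1-\omega\mathbf 1_{(0,r)}$ is a curvature profile, and $E_k\ge\kappa_0$. Let $g$ be admissible in the definition of $E_k(b)$. The entropy inequality and the Gaussian logarithmic Sobolev inequality give
\[
\omega\int_{B_r}g^2\dd\gamma^b\le\frac b2\operatorname{Ent}_{\gamma^b}(g^2)+\frac b2\log\int e^{2\omega\mathbf 1_{B_r}/b}\dd\gamma^b
\le\int|\nabla g|^2\dd\gamma^b+\frac b2\big(e^{2\omega/b}-1\big)\gamma^b(B_r).
\]
The factor $b(e^{2\omega/b}-1)$ decreases in $b$, while $\gamma^b(B_r)=\mathbb P(\chi^2_d\le br^2)$ increases. Hence $E_k(\beta+s)\ge\kappa_1-\varepsilon$ for $s\le\tau$. Using $E_k\ge\kappa_0$ for $s>\tau$, we may apply Theorem \ref{thm:profile} with
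\[
L^2\le\frac{\tau+\kappa_1-\varepsilon}{\kappa_1-\varepsilon}\cdot\frac1{\tau+\kappa_0}.
\]
This implies the stated bound.\qed

\section{Proof of Theorems \ref{thm:body} and \ref{thm:mix}}\label{app:B}

\subsection{A vector field adapted to the tilt}
On $B_D$ the field $x/D$ has length at most one and divergence $d/D$. Under a large linear tilt, its weighted divergence becomes negative on part of the ball. The following modification works for every log-convex weight.

\begin{lemma}\label{lem:field}
Let $d\ge2$, let $O\subset B_D$ be open, and let $F\in C^2(O)$ satisfy $\nabla^2F\succeq0$. There is a $C^1$ vector field $\xi$ on $O$ such that
\[
|\xi|\le1,\qquad\dv\xi+\ip\xi{\nabla F}\ge\frac{d-1}D .
\]
\end{lemma}

\begin{proof}
By scaling we may assume $D=(d-1)/d$. The required lower bound is then $d$. Put $n=d+1$ and $v=\nabla F$, and define $h>0$ and $\xi$ by
\[
h^2=n^2+2n\ip xv+|v|^2=|nx+v|^2+n^2(1-|x|^2),\qquad\xi=\frac{nx+v}h .
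\]
Then $|\xi|\le1$ and $h^2\ge n^2(2d-1)/d^2\ge n$.

Since $\nabla h=nv/h+\nabla^2F\,\xi$, we have
\[
\dv\xi=\frac{nd}h-\frac{n\ip\xi v}{h^2}+\frac{\Delta F-\ip{\nabla^2F\,\xi}\xi}h .
\]
The last term is nonnegative, because $\nabla^2F\succeq0$ and $|\xi|\le1$. Next, $|x|\le1$ implies $|h-n|\le|v|$, so
\[
\ip\xi v=\frac{h^2-n^2+|v|^2}{2h}\ge h-n .
\]
As $1-n/h^2\ge0$, these estimates combine to give
\[
\dv\xi+\ip\xi v\ge\frac{nd}h+\Big(1-\frac n{h^2}\Big)(h-n)=d+\frac{(h-n)^2(h+1)}{h^2}\ge d.\qedhere
\]
\end{proof}

\subsection{The covariance estimate}

\begin{proposition}\label{prop:cov}
Let Assumption \ref{as:body} hold with $d\ge2$ and $R<\infty$. Let $s>0$, and suppose that
\[
\lambda:=\kappa+s+\frac DR\Big(\frac{d-2}{D^2}-\beta-s\Big)>0 .
\]
Then $\Cov(\nu_{s,\theta})\preceq\lambda^{-1}\I$ for every $\theta\in\R^d$.
\end{proposition}

\begin{proof}
Let $W$ be the potential of $\nu_{s,\theta}$, and put $b=\beta+s$. Then $(\kappa+s)\I\preceq\nabla^2W\preceq b\I$ in the interior of $K$. After a translation we have $K\subseteq B_D$. Let $\xi$ be the field of Lemma \ref{lem:field} for $F=b|x|^2/2-W$. Using $|\ip\xi x|\le D$ and $R\ge D$, we obtain
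\begin{equation}\label{eq:inside}
\kappa_W+\frac{\dv\xi-\ip\xi{\nabla W}}R-\frac{|\xi|^2}{R^2}
\ge\kappa+s+\frac1R\Big(\frac{d-1}D-bD\Big)-\frac1{DR}=\lambda
\end{equation}
in the interior of $K$.

We now replace the boundary by a steep potential. Write $K=\bigcap_{z\in Z}(z+B_R)$. The set $Z$ is bounded. Fix a small $\delta>0$ and a finite $\delta$-net $Z_0\subseteq Z$. Define
\[
O=\{x:|x-z|<R-\delta\text{ for all }z\in Z_0\},\qquad K_\delta=\{x:|x-z|\le R-2\delta\text{ for all }z\in Z_0\}.
\]
Then $K_\delta\subset O\subset K$, and $K_\delta$ contains every $x$ with $x+B_{2\delta}\subseteq K$. Put
\[
a_z(x)=\big(|x-z|^2-(R-2\delta)^2\big)_+,\qquad\Psi=\sum_{z\in Z_0}a_z^3,\qquad m=6\sum_{z\in Z_0}a_z^2 .
\]
The function $\Psi$ is $C^2$ and vanishes exactly on $K_\delta$. Differentiation shows that
\[
\nabla^2\Psi\succeq m\I\quad\text{on }\R^d,\qquad|\nabla\Psi|\le(R-\delta)m\quad\text{on }O .
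\]

Choose $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ on an open set $O'\supset K_\delta$. For $N\ge1$ set $W_N=\zeta W+N\Psi$ and $\eta=\zeta\xi/R$. Then, on all of $\R^d$,
\[
\kappa_{W_N}+\dv\eta-\ip\eta{\nabla W_N}-|\eta|^2\ge J+\frac{N\delta}Rm,
\]
where
\[
J=\kappa_{\zeta W}+\dv\eta-\ip\eta{\nabla(\zeta W)}-|\eta|^2 .
\]
The function $J$ is bounded and does not depend on $N$. By \eqref{eq:inside}, $J\ge\lambda$ on $O'$. Outside $O'$, the function $m$ is bounded below by a positive constant. So \eqref{eq:eta} holds for $W_N$ when $N$ is large.

By Lemma \ref{lem:Hel}, the probability measure proportional to $e^{-W_N}\dd x$ has covariance at most $\lambda^{-1}\I$. Let $N\to\infty$. Dominated convergence gives the same bound for $\nu_{s,\theta}$ conditioned on $K_\delta$. Finally let $\delta\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:body}}
Every tilt is supported in $K$, so its covariance is at most $D^2\I$. When $\kappa+s>0$, the covariance is also at most $(\kappa+s)^{-1}\I$, by the Brascamp--Lieb inequality \cite{BL}. Since $D\le R$, the number $\lambda$ in Proposition \ref{prop:cov} is at least $\kappa+\frac DR(\frac{d-2}{D^2}-\beta)$. These three facts give
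\begin{equation}\label{eq:Dstar}
\Cov(\nu_{s,\theta})\preceq D_*^2\,\I\qquad\text{for all }s>0,\ \theta\in\R^d .
\end{equation}
Let $s_0=D_*^{-2}-\kappa\ge0$. Apply Lemma \ref{lem:flow} with $c(s)=D_*^2$ for $s\le s_0$ and $c(s)=(\kappa+s)^{-1}$ for $s>s_0$. The resulting constant is $e^{s_0D_*^2/2}(\kappa+s_0)^{-1/2}=D_*e^{(1-\kappa D_*^2)/2}$.\qed

\subsection{Proof of Theorem \ref{thm:mix}}
Put $a=1+s\sigma^2$. Completing the square shows that $\nu_{s,\theta}$ is the law of $(Y+\sigma^2\theta)/a+\sigma Z/\sqrt a$, where $Y\sim\rho_{s/a,\theta/a}$ and $Z\sim\gamma_d$ are independent. By \eqref{eq:Dstar} for $\rho$, Lemma \ref{lem:flow} applies with
\[
c(s)=\frac{\sigma^2}{1+s\sigma^2}+\frac{D_*^2}{(1+s\sigma^2)^2}.
\]
Integration gives $L=\sigma e^{D_*^2/(2\sigma^2)}$.\qed

\section{Proof of Proposition \ref{prop:sharp}}

\subsection{A lower bound at the origin}
Write points of $\R^d$ as $(z,y)\in\R\times\R^{d-1}$.

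\begin{lemma}\label{lem:lower}
For each large $d$, let $\nu^{(d)}$ satisfy the hypotheses of Lemma \ref{lem:flow} and be invariant under $z\mapsto-z$ and under $y\mapsto-y$. Assume the following.
\begin{itemize}
\item[(a)] There are $C\ge1$, independent of $d$, and $\delta_d>0$ such that $\Cov(\nu^{(d)}_{s,\theta})\succeq(s^{-1}-Cs^{-3/2})\I$ whenever $s\ge C$ and $|\theta|\le\delta_ds$.
\item[(b)] For almost every $s>0$, the density of $z$ under $\nu^{(d)}_{s,0}$, divided by its value at $0$, converges locally uniformly to $e^{-\ell(s)z^2/2}$.
\end{itemize}
Then, with the convention $1/0=\infty$,
\[
\liminf_{d\to\infty}\Lip(X_1)\ge\limsup_{S\to\infty}\frac1{\sqrt S}\exp\Big(\frac12\int_0^S\frac{\mathrm ds}{\ell(s)_+}\Big).
\]
\end{lemma}

\begin{proof}
By symmetry $V(t,0)=0$, and the first basis vector $e_1$ is an eigenvector of $\Cov(\nu^{(d)}_{s,0})$. Call the eigenvalue $v_d(s)$. Fix $S\ge C$, and let $T$ be the corresponding time in \eqref{eq:V}. By \eqref{eq:DV},
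\[
|\nabla X_T(0)e_1|=\frac1{\sqrt{1+S}}\exp\Big(\frac12\int_0^Sv_d\Big).
\]

The maps $X_t$ fix the origin and are uniformly Lipschitz in $t$. So for small $|x|$, condition (a) applies along the segment $[0,X_t(x)]$ for all $t\ge T$. Integrating the resulting lower bound on $\partial_t\log|X_t(x)|$ gives
\[
|X_1(x)|\ge\sqrt{\frac{1+S}S}\,e^{-C/\sqrt S}\,|X_T(x)| .
\]
Hence $\Lip(X_1)\ge S^{-1/2}\exp\big(\frac12\int_0^Sv_d-C/\sqrt S\big)$.

Conditioning on $\{|z|\le A\}$ can only lower the second moment of $z$. Using (b) and letting $A\to\infty$, we get $\liminf_dv_d(s)\ge1/\ell(s)_+$ for almost every $s$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Proof of part (i)}
Choose an even $\psi\in C_c^\infty(\R)$ with $\psi(z)=z^2/2$ on $[-1,1]$ and $\psi''\le1$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $M=d^{1/8}$ and $w=d^{1/4}$. Up to a normalizing constant, define
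\[
U(z,y)=\frac{\kappa_1z^2+\beta|y|^2}2-(\kappa_1-\kappa_0)M^2\psi\Big(\frac zM\Big)\chi\Big(\frac{|y|-r}w\Big).
\]
For large $d$ the perturbation is supported in $B_r$, so $\kappa_U=\kappa_1$ outside $B_r$. The entry $\partial_{zz}U$ is at least $\kappa_0$ and is bounded uniformly in $d$. The other blocks of the Hessian of the perturbation have operator norm $O(M/w)=o(1)$. The Laplacian of the perturbation is $O(1+M^2d/(rw))=O(\sqrt d)$. This proves the stated bounds on $U$.

The perturbation is bounded for each $d$, so the tilts have uniformly bounded covariance. Together with the Brascamp--Lieb inequality for large $s$, this verifies the hypotheses of Lemma \ref{lem:flow}.

For a tilt with potential $W$, the Cram\'er--Rao inequality states that $\Cov(\nu_{s,\theta})\succeq(\int\nabla^2W\dd\nu_{s,\theta})^{-1}$. Since $\nabla^2U$ is bounded uniformly in $d$, condition (a) follows.

If $Y\sim N(0,(\beta+s)^{-1}\mathbf I_{d-1})$, then $|Y|^2/d\to(\beta+s)^{-1}$ in probability. So $\chi((|Y|-r)/w)$ tends in probability to $0$ for $s<\alpha-\beta$, and to $1$ for $s>\alpha-\beta$. Thus (b) holds, with $\ell(s)=s+\kappa_1$ in the first range and $\ell(s)=s+\kappa_0$ in the second.

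If $\alpha-\beta+\kappa_0\le0$, the lower bound in Lemma \ref{lem:lower} is infinite. Otherwise its square is the right side of \eqref{eq:limit}, and Corollary \ref{cor:set} gives the matching upper bound.\qed

\subsection{Proof of part (ii)}
Let $s\ge0$ and $b=\beta+s$. Let $Y$ have density proportional to $e^{-b|y|^2/2}$ on the ball of radius $r$ in $\R^{d-1}$. Rescaling the sections of $B_r$ shows that the density $p_s$ of $z$ under $\nu_{s,0}$ satisfies
\begin{equation}\label{eq:marg}
\frac{p_s(z)}{p_s(0)}=e^{-(\kappa+s)z^2/2}\Big(1-\frac{z^2}{r^2}\Big)_+^{(d-1)/2}\,\E\exp\Big(\frac{bz^2|Y|^2}{2r^2}\Big).
\end{equation}
By Laplace's method, $|Y|^2/r^2\to\min(1,\alpha/b)$ in probability. Hence (b) holds with
\[
\ell(s)=\kappa+s+(\alpha-\beta-s)_+ .
\]

To check (a), let $s$ be large and $|\theta|\le rs/4$. Then $\nu_{s,\theta}$ is a Gaussian law conditioned on $B_r$. The Gaussian has mean in $B_{r/2}$, and its covariance lies between $(s+\beta)^{-1}\I$ and $2s^{-1}\I$. By Markov's inequality, it gives mass $q\le8\alpha/s$ to the complement of $B_r$. By the Cauchy--Schwarz inequality, a standard normal variable conditioned on an event of probability $1-q\ge1/2$ has variance at least $1-\sqrt{3q}-4q$. This proves (a).

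Suppose that $\kappa_*>0$. Lemma \ref{lem:lower} gives the lower bound $\kappa_*^{-1/2}e^{(1-\kappa/\kappa_*)/2}$. Since $D_*^{-2}\to\kappa_*$, Theorem \ref{thm:body} gives the same upper bound in the limit.

Suppose now that $\kappa_*<0$. Apply Jensen's inequality in \eqref{eq:marg} with $s=0$. Uniformly for $a\in(0,1)$,
\[
\log\frac{p_0(ar)}{p_0(0)}\ge\frac{r^2}2\Big((\beta-\kappa)a^2+\alpha\log(1-a^2)-o(1)\Big).
\]
Because $\beta-\kappa>\alpha$, the right side exceeds a positive multiple of $d$ on a fixed interval of small values of $a$. So $p_0(0)$ is exponentially small in $d$. The point $0$ is the median of $p_0$. If an $L$-Lipschitz map pushes $\gamma_d$ onto $\nu$, Gaussian isoperimetry gives $p_0(0)\ge1/(L\sqrt{2\pi})$. Hence $L\ge e^{cd}$ for large $d$.\qed

\end{document}
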